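\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On the Error Bounds of the Randomized Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai, Soltanalian and Pelckmans bounded the mean square error of the
Randomized Kaczmarz Algorithm from above and from below, for any
distribution on the rows. This note reads both bounds, together with the
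closed forms of their rates, from a single identity. The identity is
obtained by expanding one square in suitable coordinates, without
conditional expectations or matrix inequalities. It also shows when the
bounds are attained.
\end{abstract}

\section{Problem Statement}
This note concerns the Randomized Kaczmarz Algorithm (RKA) \cite{kac,sv}
for recovering $\xv\in\R^n$ from a consistent system
\begin{align}
A\xv=\bv,
\end{align}
where $A\in\R^{m\times n}$ has rank $n$ and nonzero rows
$\av_1^T,\ldots,\av_m^T$. Fix a starting point $\xv_0$ and a probability
vector $\pv\in\R^m$, which may have zero entries. At each step, the RKA
draws an index $i$ with probability $p_i$, independently of the earlier
draws, and sets
\begin{align}
\xv_{k+1}=\xv_k+\frac{b_i-\av_i^T\xv_k}{\|\av_i\|_2^2}\av_i.
\label{eq.step}
\end{align}

In \cite{sv}, Strohmer and Vershynin prove that the Mean Square Error (MSE)
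decays exponentially when $p_i=\|\av_i\|_2^2/\|A\|_F^2$. In \cite{chj},
Censor, Herman and Jiang question this choice. In \cite{dsp}, Dai,
Soltanalian and Pelckmans treat every $\pv$. To state their result, let $B$
have the unit rows $\vv_i^T=\av_i^T/\|\av_i\|_2$, and put
\begin{align*}
M=B^T\diag(\pv)B=\sum_{i=1}^m p_i\vv_i\vv_i^T.
\end{align*}
This matrix is positive semidefinite, so its singular values
$\sigma_1\ge\cdots\ge\sigma_n$ are its eigenvalues. Let $\Omega_1$ and
$\Omega_2$ be the supremum and the infimum of $\sum_i p_i\sin^2(\beta_i)$
over $\yv\ne\mathbf{0}$, where $\beta_i$ is the angle between $\yv$ and
$\vv_i$. The main result of \cite{dsp} (Theorem 1 there, completed by
Theorem 2 and Corollary 1) is that
\begin{align}
\Omega_2^k\|\xv_0-\xv\|_2^2\le\E(\|\xv_k-\xv\|_2^2)
\le\Omega_1^k\|\xv_0-\xv\|_2^2,
\label{eq.main}
\end{align}
with $\Omega_1=1-\sigma_n$ and $\Omega_2=1-\sigma_1$.

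Several short proofs of the upper bound are known, and they adapt to the
lower bound. The usual one comes from \cite{sv}: condition on the current
iterate, bound a quadratic form by an extreme eigenvalue, remove the
conditioning, and iterate. In \cite{gr} and \cite[Theorem 7]{gmmn}, it is
carried out for general distributions, and \cite{kt,bss} give recent
expositions. In \cite{awl,wal}, the MSE is instead computed exactly by a
recursion in dimension $n^2$, from which \cite[Section II-D]{wal} recovers
the upper bound.

Here the coordinates are chosen before any expectation is taken, after which
one line of scalar algebra is enough. The choice of coordinates is borrowed.
It is the classical passage to principal axes in the analysis of adaptive
filters \cite{fw,slock}, and in \cite{jjl,stein} the error of the RKA is
also resolved along singular vectors.

Section II contains the whole proof. Section III compares it with the
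earlier ones and gives two by-products. Section IV works through an example,
and Section V concludes.

\section{Bounds for the RKA}
Write $\ev_k=\xv_k-\xv$, and let $\uv\in\{\vv_1,\ldots,\vv_m\}$ be the unit
row drawn in the step from $k$ to $k+1$. Since $b_i=\av_i^T\xv$, eq.
(\ref{eq.step}) reads
\begin{align}
\ev_{k+1}=\ev_k-(\uv^T\ev_k)\uv,
\quad\text{so that}\quad
\|\ev_{k+1}\|_2^2=\|\ev_k\|_2^2-(\uv^T\ev_k)^2.
\label{eq.err}
\end{align}

Let $u_j$ and $e_{k,j}$ be the coordinates of $\uv$ and $\ev_k$ in an
orthonormal eigenbasis of $M=\E(\uv\uv^T)$. Then $\E(u_ju_l)=0$ for
$j\ne l$, and $\E(u_j^2)=\sigma_j\le1$. The vector $\ev_k$ is determined by
the earlier draws, so it is independent of $\uv$. Expanding the square in
(\ref{eq.err}) therefore gives
\begin{align}
\E(\|\ev_{k+1}\|_2^2)
=\sum_{j}\E(e_{k,j}^2)-\sum_{j,l}\E(u_ju_l)\,\E(e_{k,j}e_{k,l})
=\sum_{j}(1-\sigma_j)\,\E(e_{k,j}^2).
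\label{eq.key}
\end{align}
Without the factors $1-\sigma_j$, the last sum would be
$\E(\|\ev_k\|_2^2)$. Hence each step multiplies the MSE by a number between
$1-\sigma_1\ge0$ and $1-\sigma_n$, and we have proved the following.

\begin{Theorem}
\label{th.main}
For every $\pv$, every $\xv_0$ and every $k\ge1$,
\begin{align*}
(1-\sigma_1)^k\|\xv_0-\xv\|_2^2\le\E(\|\xv_k-\xv\|_2^2)
\le(1-\sigma_n)^k\|\xv_0-\xv\|_2^2.
\end{align*}
\end{Theorem}

The rates have come out directly in closed form. To match them with the
definition by angles, take $k=0$ and a unit vector $\ev_0=\yv$. Then
(\ref{eq.err}) and (\ref{eq.key}) say that
$\sum_i p_i\sin^2(\beta_i)=\sum_j(1-\sigma_j)y_j^2$. This weighted average
is largest at the last basis vector and smallest at the first, which
completes the proof of the result of \cite{dsp}.

\begin{Corollary}
We have $\Omega_1=1-\sigma_n$ and $\Omega_2=1-\sigma_1$, and
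(\ref{eq.main}) holds.
\end{Corollary}

\begin{Remark}
All the expectations above are finite sums. No case has to be set aside:
$M$ may be singular, and $\ev_k$ may vanish. If every $p_i$ is positive,
then $M$ is positive definite because $B$ has rank $n$, and so
$\Omega_1<1$. $\blacksquare$
\end{Remark}

\section{Further Discussions}
We first specify what has been simplified. Like the earlier proofs of the
closed-form bounds, Section II relies on the projection step
(\ref{eq.err}), on the independence of the draws, and on the
diagonalization of a symmetric matrix. The difference lies in what is placed
between these facts and the theorem.
\begin{itemize}
\item The proof in \cite{dsp} passes through angles, two extremal problems
and two conditional inequalities. A separate argument then solves the
extremal problems. Theorem \ref{th.main} uses none of these.
\item The usual proof has three intermediate steps: evaluating a conditional
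expectation, applying the Rayleigh--Ritz inequality, and applying the tower
rule. The single equality (\ref{eq.key}) replaces all three. Apart from
linearity, it uses only $\E(XY)=\E(X)\E(Y)$ for independent scalars.
\item The proof in \cite[Section II-D]{wal} is the closest, since it also
works with unconditional second moments. For a consistent system it reaches
$\E(\|\ev_{k+1}\|_2^2)=\E(\ev_k^T(I_n-M)\ev_k)$ through Kronecker products
and vectorization, and then applies the Rayleigh--Ritz inequality. Eq.
(\ref{eq.key}) is that identity in principal axes, derived without the
lifting.
\end{itemize}
Thus the contribution is a more direct derivation, and not a new identity or
a new mechanism of convergence. As the usual proof is already short, the
saving over it is modest.

Next, we recover the link with row scaling given in \cite[Theorem 3]{dsp}.
For a nonzero $\qv\ge0$, the matrix
$A_{\qv}=\diag(\sqrt{q_1},\ldots,\sqrt{q_m})B$ is $A$ with its rows rescaled
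to squared norms $q_i$. Let
$\kappa(A_{\qv})=\|A_{\qv}\|_F\|A_{\qv}^{\dagger}\|_2$ if $A_{\qv}$ has rank
$n$, and $\kappa(A_{\qv})=\infty$ otherwise. For
$\pv=\qv/\mathbf{1}^T\qv$, we have
$A_{\qv}^TA_{\qv}/\|A_{\qv}\|_F^2=M$. Comparing the smallest eigenvalues of
the two sides gives the following.

\begin{Corollary}
If $\pv=\qv/\mathbf{1}^T\qv$, then $\Omega_1=1-\kappa(A_{\qv})^{-2}$.
Consequently, $\qv$ minimizes $\kappa(A_{\qv})$ if and only if $\pv$
minimizes $\Omega_1$. The choice $q_i=\|\av_i\|_2^2$ gives the rate
$1-\kappa(A)^{-2}$ of \cite{sv}, so the minimal $\Omega_1$ is at most this
rate.
\end{Corollary}

Finally, we ask when a bound is attained. Let $\sigma$ be $\sigma_1$ or
$\sigma_n$, and let $V$ be the corresponding eigenspace of $M$. By
(\ref{eq.key}),
\begin{align*}
\E(\|\ev_{k+1}\|_2^2)-(1-\sigma)\E(\|\ev_k\|_2^2)
=\sum_j(\sigma-\sigma_j)\,\E(e_{k,j}^2),
\end{align*}
and no two terms on the right have opposite signs. So the bound with rate
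$1-\sigma$ is an equality for all $k$ if and only if $\ev_k\in V$ with
probability one for all $k\ge0$.

Suppose that this holds. Let $W\subseteq V$ be spanned by the values which
$\ev_0,\ev_1,\ldots$ take with positive probability. If $p_i>0$ and
$\vv_i\notin W^{\perp}$, then one such value $\yv$ has $\vv_i^T\yv\ne0$. As
$\yv-(\vv_i^T\yv)\vv_i$ is another such value, we get $\vv_i\in W$.
Conversely, let $W\subseteq V$ be a subspace containing $\ev_0$, such that
each $\vv_i$ with $p_i>0$ lies in $W$ or in $W^{\perp}$. Then
(\ref{eq.err}) keeps the error in $W$ with probability one. We arrive at the
following criterion.

\begin{Theorem}
\label{th.eq}
The upper (respectively, lower) bound in Theorem \ref{th.main} is an
equality for all $k$ if and only if the eigenspace of $M$ for $\sigma_n$
(respectively, $\sigma_1$) has a subspace $W$ such that $\xv_0-\xv\in W$ and
every $\av_i$ with $p_i>0$ lies in $W$ or in $W^{\perp}$.
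\end{Theorem}

\begin{Remark}
The two cases of equality given in \cite[Section 3.2]{sv} correspond to
$W=\R^n$ and to $\dim W=1$. $\blacksquare$
\end{Remark}

\section{An Example}
A small system lets us check (\ref{eq.key}) by hand. Take $m=n=2$, the rows
$(\sqrt3/2,\pm1/2)$ and $\pv=(1/2,1/2)^T$. Then $M=\diag(3/4,1/4)$, so
$\Omega_1=3/4$ and $\Omega_2=1/4$. From $\ev_0=(0,1)^T$, one step leads to
$\ev_1=(\mp\sqrt3/4,3/4)^T$, whose squared norm is $3/4$. Eq.
(\ref{eq.key}) now gives
\begin{align*}
\E(\|\ev_2\|_2^2)=\frac14\cdot\frac{3}{16}+\frac34\cdot\frac{9}{16}
=\frac{15}{32}.
\end{align*}
For a direct computation, note that the two lines meet at $60$ degrees. Each
step after the first either repeats the previous row and changes nothing, or
switches rows and divides the squared error by $4$. Hence
$\E(\|\ev_k\|_2^2)=\frac34(\frac58)^{k-1}$ for $k\ge1$, which is $15/32$ at
$k=2$. The upper bound is attained at $k=1$ but not afterwards. This agrees
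with Theorem \ref{th.eq}, since the rows are neither parallel nor orthogonal
to the eigenspace spanned by $\ev_0$.

\section{Conclusion}
In an eigenbasis of $B^T\diag(\pv)B$, the MSE after a step of the RKA is the
sum of the coordinate-wise MSEs before the step, weighted by the numbers
$1-\sigma_j$. The two bounds of \cite{dsp} follow by replacing these weights
with the largest and the smallest one. The same identity gives the closed
forms of $\Omega_1$ and $\Omega_2$ and the cases of equality.

\end{document}
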